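# Non-strongly-convex stochastic gradient descent has rate $O(1/n)$ only for the square loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear prediction with a smooth convex regression loss, in fixed dimension, when the covariance of the inputs may have arbitrarily small eigenvalues. For the square loss, Bach and Moulines (2013) proved that averaged stochastic gradient descent has excess risk $O(1/n)$. We prove lower bounds for all other losses in a broad class. They hold for every schedule of step-sizes in the usual range, and for every combination of runs with signed weights of bounded total mass, which includes Richardson–Romberg extrapolation.

If the second derivative of the loss has a jump, the worst-case rate is exactly $n^{-1/2}$, on problems where empirical risk minimization attains $1/n$. This covers the Huber loss, and expectile losses arbitrarily close to the square. For Lipschitz losses and $0<\alpha<1$, the rate $n^{-(1+\alpha)/(2+\alpha)}$ is attainable if and only if the second derivative is $\alpha$-Hölder. The rate $O(1/n)$ is attainable if and only if the loss is quadratic.

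## 1 Introduction

Stochastic gradient descent (SGD) is the default way to fit a linear predictor in one pass over the data. Its classical guarantees are of two kinds. The rate $O(1/\sqrt n)$ needs only convexity [3]. The rate $O(1/n)$ is either asymptotic or comes with constants that blow up as the smallest eigenvalue of the Hessian goes to zero [2, 4]. Correlated inputs make this eigenvalue tiny.

We study risks of the form $f(\theta)=\mathbb E\,\ell(\langle\theta,x\rangle-y)$. For $\ell(s)=s^2/2$, Bach and Moulines [1, Theorem 1] removed the dependence on conditioning. If $\|x\|\le1$ and the residual at the minimizer $\theta_*$ is bounded by $\sigma$, then SGD started at $0$ with step-size $1/4$ satisfies
$$\mathbb E f(\bar\theta_{n-1})-f(\theta_*)\le \frac2n\big(\sigma\sqrt d+\|\theta_*\|\big)^2, \tag{1}$$
where $\bar\theta_{n-1}$ is the average of the first $n$ iterates. For logistic regression they obtained the same rate by changing the algorithm, running SGD on a quadratic model of the risk. Recent streaming methods for general losses also rely on quadratic subproblems [6].

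The reason for this change is that, for a non-quadratic loss, a *constant* step-size leaves a bias. This alone does not rule out SGD. One could vary the step-size, reweight the iterates, or cancel the bias by *Richardson–Romberg extrapolation* of several runs, which works under strong convexity [5]. One could also hope that (1) degrades gracefully when the loss is nearly quadratic.

We show that none of these remedies recovers (1). In Section 2 we bound the error of all such methods from below in terms of the oscillations of $\ell'$ at small scales. For Huber and expectile regression this gives the rate $n^{-1/2}$, the same as for a non-smooth loss. In Section 3 we show that the attainable rate is tied to the regularity of the loss, and that $O(1/n)$ characterizes least-squares.

## 2 Lower bounds for arbitrary step-sizes

### 2.1 Bound in expectation

Our assumptions involve constants $m\in(0,1]$, $B\ge1$ and $W\ge1$.

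**(A1)** The loss $\ell:\mathbb R\to\mathbb R$ is convex, $\ell'$ is 1-Lipschitz, $\ell'(0)=0$, and $\ell$ is $m$-strongly convex on $[-1,1]$.

**(A2)** Either **(L)** $|\ell'|\le1$, or **(S)** $\ell$ is $m$-strongly convex on $\mathbb R$.

**(A3)** The observations $(x_k,y_k)\in\mathbb R^{d}\times\mathbb R$, with $d=12$, are i.i.d., and $\|x\|\le1$ and $|\ell'(-y)|\le B$ almost surely. The matrix $\Sigma=\mathbb E\,xx^\top$ is invertible. With $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$, we have $\mathbb E\langle v,x\rangle^4\le B\|v\|_\Sigma^4$ for all $v$.

**(A4)** The risk $f$ is finite and has a minimizer with $\|\theta_*\|\le1$. For all $\theta$,
$$f(\theta)-f(\theta_*)\ge B^{-1}\min\big\{\|\theta-\theta_*\|_\Sigma^2,\ \|\theta-\theta_*\|_\Sigma\big\}.$$

**(A5)** A *run* is a sequence
$$\theta_0=0,\qquad \theta_k=\theta_{k-1}-\gamma_k\,\ell'(\langle\theta_{k-1},x_k\rangle-y_k)\,x_k,\qquad k=1,\dots,n, \tag{2}$$
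with deterministic step-sizes $\gamma_k\in[0,1]$. The estimator is $\hat\theta=\sum_{i,k}\omega_{ik}\theta^{(i)}_k$, where the $\theta^{(i)}$ are finitely many runs, each with its own schedule. The runs may share observations. The weights are deterministic real numbers with $\sum_{i,k}|\omega_{ik}|\le W$.

Let $\mathcal P_B$ be the set of distributions satisfying **(A3-4)**, and define
$$\mathcal R_n=\sup_{P\in\mathcal P_B}\ \inf_{\hat\theta\text{ as in (A5)}}\ \big[\mathbb E f(\hat\theta)-f(\theta_*)\big].$$

**Discussion of assumptions.** Because the infimum is inside the supremum, schedules and weights may be tuned with full knowledge of the distribution. Our upper bounds use a single method for all of $\mathcal P_B$, so the results also hold with the supremum and infimum exchanged.

The range of step-sizes contains that of [1, Theorem 1]. The case $W=1$ covers the last iterate and all averages. The case $W=9$ covers Richardson–Romberg extrapolation of any order with step-sizes $\gamma,\gamma/2,\gamma/4,\dots$. As in [1], the model need not be well-specified.

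The class $\mathcal P_B$ is statistically easy. On the unit ball the loss is Lipschitz and **(A4)** is a Bernstein condition, so empirical risk minimization over that ball has excess risk $O(d/n)$ uniformly on $\mathcal P_B$ [7].

**Ripples.** We measure the departure of $\ell$ from a quadratic as follows. Let $0<a\le r\le1$ and $K\ge1$. A *ripple of amplitude $a$, scale $r$ and constant $K$* is a pair of probability laws $\nu_+,\nu_-$ on $\mathbb R$ such that
$$g(s)=\int\ell'(s-y)\,(\nu_+-\nu_-)(dy)$$
satisfies
$$g(0)=a,\qquad |g|\le Ka,\qquad g=G''\ \text{ for some }G\text{ with } |G|\le Kar^2 .$$
The laws must have finite first moments, and in case **(S)** they must be supported in $[-K,K]$. The model to keep in mind is $g(s)=a\cos(s/r)$. The square loss has no ripple, because $g$ is then constant.

**Theorem 1.** *Assume **(A1-2)**. There are $B_0,c>0$, depending only on $m$ and $K$, with the following property. If $\ell$ has a ripple of amplitude $a$, scale $r$ and constant $K$, then for all $B\ge B_0$ and $n\ge1$,*
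$$\mathcal R_n\ \ge\ \frac{c}{W^2}\cdot\frac{a^2}{1+na^2r^2}. \tag{3}$$

From now on, $B$ is taken larger than a constant that depends only on $\ell$.

**Corollary 1.** *Assume **(A1-2)**, and that $\ell'$ has distinct left and right derivatives at some point. Then, with $c,C>0$ depending only on $\ell$ and $B$,*
$$\frac{c}{W^2\sqrt n}\le\mathcal R_n\le\frac{C}{\sqrt n}.$$

This applies to the Huber loss. It also applies to the expectile loss, equal to $s^2/2$ for $s\ge0$ and to $ms^2/2$ for $s<0$, for every $m<1$. An arbitrarily small uniform perturbation of $\ell''$ thus turns the rate in (1) into $n^{-1/2}$.

**Proof technique.** We write $\theta=(t,w)$, where $t\in\mathbb R^{11}$ is well conditioned and $w\in\mathbb R$ has small curvature $\epsilon^2$. The ripple is placed so that the force pushing $w$ from $0$ towards its optimal value is felt only when $\|t\|\lesssim r$.

Gradient noise keeps $t$ out of this region unless the steps are small. Lemma 3 shows that, for any step-size rule, the step-sizes used inside the region add up to $O(1+nr^2)$ in expectation. Hence $w$ barely moves if $\epsilon^2(1+nr^2)$ is small. Since this holds for every iterate of every run, signed combinations cannot repair it.

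The view that SGD sees only a smoothed objective appears in [14]. Our potential $(r^2+\|t\|^2)^{-1}$ comes from the classical proof of transience of random walks by superharmonic functions.

**Relationship with earlier lower bounds.** The bounds of [8, 9] are information-theoretic, so they concern classes on which empirical risk minimization is slow too. The closest works are [10, 11]. They quantify the bias of constant-step-size SGD on a piecewise quadratic function and deduce lower bounds for local SGD.

In [12], tail-averaged SGD with a step-size that is a power of $n$ is shown to be asymptotically suboptimal without a Lipschitz Hessian. In [13], the nonlinear bias limits Gaussian approximation for polynomially decaying step-sizes. These works analyze particular families of schedules. Theorem 1 treats all schedules and their extrapolations at once, for a prescribed loss.

### 2.2 Data-dependent step-sizes and weights

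At the price of a logarithm, the step-sizes may react to the data, and the weights may be chosen afterwards by someone who knows $\theta_*$.

**Theorem 2.** *In the setting of Theorem 1, assume **(L)**. For each $n$ there is $P\in\mathcal P_B$ with the following property. Run (2) with any step-sizes $\gamma_k\in[0,1]$ that are measurable functions of the first $k-1$ observations. Then, with probability at least $3/4$, all $\theta=\sum_k\omega_k\theta_k$ with $\sum_k|\omega_k|\le W$ simultaneously satisfy*
$$f(\theta)-f(\theta_*)\ \ge\ \frac{c}{W^2}\cdot\frac{a^2}{\log^2(3n)+na^2r^2}.$$

For the Huber loss there are ripples with $a\asymp r$ at all small scales (Appendix A.6). The resulting bound is of order $1/(\sqrt n\log n)$.

## 3 Beyond jumps: smoother losses

### 3.1 Hölder regularity

For non-integer $q>1$, write $\ell'\in C^q$ if $\ell'$ has $\lfloor q\rfloor$ bounded derivatives and the last one is $(q-\lfloor q\rfloor)$-Hölder. The next result is an inverse theorem in the sense of approximation theory: a rate of convergence forces regularity.

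**Theorem 3.** *Assume **(A1)** and **(L)**, and fix $W$.*

*(a) If $\mathcal R_n=O(n^{-q/(q+1)})$ for a non-integer $q>1$, then $\ell'\in C^q$.*

*(b) If $\ell'\in C^q$ with $1<q<2$, then averaged SGD with constant step-size $n^{-1/(q+1)}$ has excess risk $O(n^{-q/(q+1)})$, uniformly on $\mathcal P_B$.*

*(c) If $\ell=\log\cosh$, then $\mathcal R_n\ge c\,(\log n)^2/(W^2n)$ for all large $n$.*

**Optimality of bounds.** Parts (a) and (b) give an equivalence for $1<q<2$. We do not prove a converse to (a) for $q>2$, nor an upper bound matching (c).

The loss in (c) is the logistic loss up to rescaling and an affine term. It satisfies the self-concordance inequality $|\ell'''|\le2\ell''$. Thus neither self-concordance nor analyticity gives extrapolated SGD the rate $O(1/n)$.

### 3.2 Specificity of the square loss

**Theorem 4.** *Assume **(A1-2)** and fix $W$. If $\ell$ is quadratic, then $\mathcal R_n=O(1/n)$. Otherwise $n\mathcal R_n\to\infty$.*

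**Proof technique.** Translates of a very smooth $\ell'$ may not produce ripples at small scales. However, translates and dilates of any non-polynomial function approximate $\cos(s/r)$, by the argument behind universal approximation for neural networks [15]. We carry out this approximation in a weighted norm matched to the tails of the iterates.

## 4 Conclusion

Among the losses considered here, the conditioning-free bound (1) belongs to the square loss alone. For any other loss, reaching $O(1/n)$ requires more than tuning the step-sizes and weights in **(A5)**, for instance a Newton-type step as in [1].

Our results leave open (a) matching upper bounds by high-order extrapolation for $q>2$, (b) momentum and mini-batches, (c) weights of polynomially large total mass, and (d) the smallest dimension in which the bounds hold.

---

## Appendix

**Notations.** Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and $K$ and may change from line to line. We write $\theta_k=(t_k,w_k)\in\mathbb R^{11}\times\mathbb R$ and
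$$\chi(t)=\frac{r^2}{r^2+\|t\|^2}.$$
In one-step computations, $(t,w)=\theta_{k-1}$, $\gamma=\gamma_k$, and $\mathbb E_k$ is the expectation given the first $k-1$ observations.

We use the following fact, which is immediate by induction. For nonnegative numbers with $h_k\le1$,
$$X_k\le(1-h_k)X_{k-1}+h_kD+d_k\ \text{ for all }k\quad\Longrightarrow\quad X_k\le X_0+D+\sum_{j\le k}d_j. \tag{4}$$

## A Proof of Theorem 1

### A.1 The hard distribution

We give the construction in a slightly more general form, which Theorem 4 will need. Let $\nu_\pm$ be laws of a pair $(\lambda,y)\in[0,1]\times\mathbb R$. We require that $|y|\le K$, or that **(L)** holds and $y$ is integrable. Set
$$g(s)=\int\ell'(\lambda s-y)\,d(\nu_+-\nu_-),$$
and suppose that $a=g(0)>0$. A ripple corresponds to $\lambda=1$.

Take parameters $\eta\in(0,1]$ and $\epsilon\in(0,1/2]$ linked by
$$\epsilon=\eta a/m.$$
Let $z$ be uniform on the unit sphere of $\mathbb R^{11}$, and let $x=(\lambda z/2,\ u)$. The triple $(\lambda,u,y)$ is independent of $z$ and is of one of three types, each with probability $1/3$:

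- *noise*: $\lambda=1$, $u=0$, $y=-1/2$;
- *anchor*: $\lambda=0$, $u=\epsilon$, $y=0$;
- *coupling*: $u=\pm\eta\epsilon$ with a fair sign, and $(\lambda,y)\sim\nu_\pm$ according to that sign.

With $A=\lambda\langle z,t\rangle/2$, $b=uw-y$ and $\xi=\ell'(A+b)$, recursion (2) reads
$$t_k=t-\tfrac12\gamma\lambda\xi z,\qquad w_k=w-\gamma\xi u. \tag{5}$$

The derivative of the risk in $w$ is
$$\partial_wf(t,w)=\tfrac\epsilon3\ell'(\epsilon w)+\beta(t,w),$$
where $\beta$ is the contribution of the coupling observations. By convexity, $\beta$ is nondecreasing in $w$. Therefore
$$\operatorname{sign}(w)\,\beta(t,w)\ge-|\beta(t,0)|,\qquad\text{where}\quad \beta(t,0)=\frac{m\epsilon^2}{6a}\,\mathbb E\,g\big(\langle z,t\rangle/2\big). \tag{6}$$

**Lemma 1.** *This distribution belongs to $\mathcal P_B$ for $B\ge B_0(m,K)$. Moreover, for all $(t,w)$,*
$$f(t,w)-f(\theta_*)\ge\frac{m\epsilon^2}{6}\Big(\frac m{12}+w\Big). \tag{7}$$

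**Proof.** Since $z$ is centered and independent of $(\lambda,u,y)$, we have $\partial_tf(0,w)=0$ for all $w$. Also,
$$\partial_wf(0,0)=m\epsilon^2/6>0,\qquad \partial_wf(0,-1)\le-m\epsilon^2/3+m\epsilon^2/6<0.$$
So there is a minimizer $\theta_*=(0,w_*)$ with $w_*\in(-1,0)$.

The map $\partial_wf(0,\cdot)$ is $\epsilon^2$-Lipschitz, so $f(0)-f(\theta_*)\ge(m\epsilon^2/6)^2/(2\epsilon^2)$. Convexity gives $f(t,w)\ge f(0)+m\epsilon^2w/6$. Adding these two inequalities proves (7).

The matrix $\Sigma$ is diagonal, and $\|(t,w)\|_\Sigma^2$ is within universal factors of $\|t\|^2+\epsilon^2w^2$. Hence $|\langle v,x\rangle|\le C\|v\|_\Sigma$ almost surely, which gives the fourth-moment bound. Clearly $\|x\|\le1$ and $|\ell'(-y)|\le K$.

On the set $\{\|t\|\le1,\ \epsilon|w|\le1\}$, the residuals of the noise and anchor observations lie in $[-1,1]$. So $f$ is $c$-strongly convex there with respect to $\|\cdot\|_\Sigma$. This set contains a $\|\cdot\|_\Sigma$-ball of universal radius around $\theta_*$. Quadratic growth on this ball and convexity outside it give **(A4)**. ∎

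### A.2 Two main lemmas

The first lemma shows that the force $\beta(t,0)$ is concentrated near $t=0$. The second shows that SGD cannot spend much step-size there.

**Lemma 2.** *Let $\phi=\Phi''$ be continuous, with $|\phi|\le1$ and $|\Phi|\le r^2$. Then $|\mathbb E\,\phi(\langle z,t\rangle/2)|\le C\chi(t)$ for a universal constant $C$.*

**Proof.** The coordinate $z_1$ has density $\pi(p)\propto(1-p^2)^4$ on $[-1,1]$. For $t\neq0$, two integrations by parts, with no boundary terms, give
$$\mathbb E\,\phi(\langle z,t\rangle/2)=\frac4{\|t\|^2}\int_{-1}^1\Phi(\|t\|p/2)\,\pi''(p)\,dp.$$
So the expectation is at most $C\min\{1,r^2/\|t\|^2\}\le2C\chi(t)$ in absolute value. ∎

For a ripple, Lemma 2 and (6) give a constant $C_1=C_1(m,K)$ such that
$$\operatorname{sign}(w)\,\partial_wf(t,w)\ge\tfrac\epsilon3|\ell'(\epsilon w)|-C_1\epsilon^2\chi(t). \tag{8}$$

**Lemma 3.** *For any $r>0$ and any step-sizes $\gamma_k\in[0,1]$ that depend only on past observations,*
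$$\mathbb E\sum_{k=1}^n\gamma_k\,\chi(t_{k-1})\le72+\frac{432}{m^2}\,nr^2 .$$

**Proof.** Let $\varrho^2=r^2+\|t\|^2$, $p=\langle z,t\rangle/\varrho$ and $\tau=\gamma\lambda\xi/(2\varrho)$. By (5),
$$\chi(t_k)=\chi(t)\,F(\tau,p),\qquad F(\tau,p)=\frac1{1-2\tau p+\tau^2}=\frac{1}{(\tau-p)^2+1-p^2}.$$
The variable $p$ is symmetric, and $|p|$ is stochastically dominated by $|z_1|$. The ratio $z_1^2/(1-z_1^2)$ is distributed as a ratio of independent chi-squared variables with 1 and 10 degrees of freedom. Its first two moments are $1/8$ and $1/16$. Hence
$$\mathbb E_k\frac{p^2}{1-p^2}\le\frac18,\qquad \mathbb E_k\frac1{(1-p^2)^2}\le\frac{21}{16}.$$

*Removing the dependence of $\tau$ on $z$.* Let $\tau_0=\gamma\lambda\ell'(b)/(2\varrho)$. Given the past, $\tau_0$ is independent of $z$, and $|\tau-\tau_0|\le\gamma|p|/4$. Moreover,
$$|\partial_\tau F|=2|\tau-p|F^2\le(1-p^2)^{-3/2}.$$
The Cauchy–Schwarz inequality then gives
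$$\mathbb E_k|F(\tau,p)-F(\tau_0,p)|\le\frac\gamma4\sqrt{\frac18\cdot\frac{21}{16}}\le\frac\gamma9.$$

*Effect of the noise.* Put $\kappa=4\tau_0^2/(1+\tau_0^2)^2$, so that $\kappa\le\min\{1,4\tau_0^2\}$. Then
$$\frac{F(\tau_0,p)+F(\tau_0,-p)}2=\frac1{(1+\tau_0^2)(1-\kappa p^2)}\le\frac1{1+\tau_0^2}\Big(1+4\tau_0^2\frac{p^2}{1-p^2}\Big).$$
Thus the average of $F(\tau_0,p)$ over $z$ is at most $1-\tau_0^2/(2+2\tau_0^2)$, which never exceeds 1. For a noise observation, $\ell'(b)=\ell'(1/2)\ge m/2$, so $\tau_0\ge\tau_1:=\gamma m/(4\varrho)$. Such an observation has probability $1/3$, and therefore
$$\chi(t)-\mathbb E_k\chi(t_k)\ge\chi(t)\Big[\frac16\cdot\frac{\tau_1^2}{1+\tau_1^2}-\frac\gamma9\Big]. \tag{9}$$

*Two cases.* If $\tau_1^2/(1+\tau_1^2)\ge3\gamma/4$, the right side of (9) is at least $\gamma\chi(t)/72$.

Otherwise $\tau_1^2/(1+\tau_1^2)<3\gamma/4\le3/4$. This gives $\tau_1^2<3$ and then $\tau_1^2<3\gamma$, that is, $\gamma\chi(t)<48r^2/m^2$. The right side of (9) is then at least
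$$-\frac{\gamma\chi(t)}9=\frac{\gamma\chi(t)}{72}-\frac{\gamma\chi(t)}8\ge\frac{\gamma\chi(t)}{72}-\frac{6r^2}{m^2}.$$

In both cases,
$$\gamma\chi(t)\le72\big[\chi(t)-\mathbb E_k\chi(t_k)\big]+432\,r^2/m^2 .$$
We take expectations, sum over $k$, and use $0\le\chi\le1$. ∎

In the next two subsections we show that there is $\eta_0(m,K)>0$ such that, for $\eta\le\eta_0$ and any deterministic schedule,
$$\max_{k\le n}\mathbb E\,w_k^2\le C\eta^2(1+na^2r^2). \tag{10}$$
Since $a\le1$, taking $\eta_0$ small also makes $\epsilon$ small. By Lemma 3,
$$\epsilon^2\,\mathbb E\sum_{k\le n}\gamma_k\chi(t_{k-1})\le C\eta^2(1+na^2r^2). \tag{11}$$

### A.3 Lipschitz losses

Assume **(L)** and let $M=\min\{|w|,1/\epsilon\}$. Then $m\epsilon M\le|\ell'(\epsilon w)|\le\epsilon M$. We also have $|\xi u|\le\epsilon$ and $\mathbb E_k\xi^2u^2\le\epsilon^2(\epsilon^2M^2+\eta^2)$.

Let $1\le\mu\le m/(12\epsilon)$. For $|s|\le1$,
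$$\cosh(\mu w+s)\le(1+s^2)\cosh\mu w+s\sinh\mu w.$$
We apply this with $s=-\mu\gamma\xi u$, and use (8) and $\gamma^2\le\gamma$. Since $\epsilon M\le\min\{\mu|w|,1\}\le2\tanh\mu|w|$, we have
$$\mu^2\epsilon^2M^2\cosh\mu w\le\tfrac m6\,\mu M\sinh\mu|w|.$$
So this term absorbs at most half of the restoring force, and we obtain
$$\mathbb E_k\cosh\mu w_k\le\cosh\mu w+\gamma\epsilon^2\Big\{\mu\big(C_1\chi(t)-\tfrac m6M\big)\sinh\mu|w|+\mu^2\eta^2\cosh\mu w\Big\}. \tag{12}$$

Now take $\mu=1$ and $V(w)=\cosh w-1$. Choose $\eta_0$ so that $\epsilon\le m/(12\max\{C_1,1\})$ and $\eta^2\le m/24$.

If $C_1\chi(t)>mM/12$, then $M<12C_1/m\le1/\epsilon$, so $|w|=M\le C$. In all cases, therefore,
$$C_1\chi(t)\sinh|w|\le\tfrac m{12}M\sinh|w|+C\chi(t).$$
Moreover $V(w)=\tanh(|w|/2)\sinh|w|\le M\sinh|w|$. Thus (12) gives
$$\mathbb E_kV(w_k)\le\big(1-\tfrac m{24}\gamma\epsilon^2\big)V(w)+\gamma\epsilon^2\eta^2+C\gamma\epsilon^2\chi(t).$$
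Taking expectations and using (4), (11) and $w^2\le2V(w)$ proves (10).

### A.4 Strongly convex losses

Assume **(S)**. All iterates are bounded random variables, so $T=\max_{k\le n}\mathbb E\|t_k\|^2$ and $U=\max_{k\le n}\mathbb Ew_k^2$ are finite.

**Bound on $t$.** Let $\xi^0=\ell'(b)$. Then $\mathbb E_k[\xi^0A]=0$, and
$$(\xi-\xi^0)A\ge\max\{mA^2,(\xi-\xi^0)^2\},\qquad \xi^2\le2(\xi-\xi^0)^2+2b^2.$$
We also have $\mathbb E_kA^2\ge\|t\|^2/132$ and $|b|\le K+|w|$. Expanding (5) gives
$$\mathbb E_k\|t_k\|^2\le\|t\|^2-2\gamma\,\mathbb E_k[\xi A]+\tfrac\gamma4\mathbb E_k\xi^2\le\big(1-\tfrac{m\gamma}{132}\big)\|t\|^2+\gamma(K^2+w^2).$$
By (4), $T\le C(1+U)$.

**Bound on $w$.** We have $\mathbb E_k\xi^2u^2\le2\epsilon^4w^2+\eta^2\epsilon^2(\|t\|^2+K^2)$. By (8),
$$2w\,\partial_wf(t,w)\ge\tfrac23m\epsilon^2w^2-2C_1\epsilon^2\chi(t)|w|\ge\tfrac12m\epsilon^2w^2-C\epsilon^2\chi(t).$$
When $\epsilon^2\le m/12$, it follows that
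$$\mathbb E_kw_k^2\le\big(1-\tfrac m3\gamma\epsilon^2\big)w^2+\gamma\epsilon^2\eta^2(\|t\|^2+K^2)+C\gamma\epsilon^2\chi(t).$$
By (4) and (11), $U\le C\eta^2(1+T)+C\eta^2(1+na^2r^2)$. Substituting $T\le C(1+U)$ and taking $\eta_0$ small proves (10).

### A.5 Final bound

Take $\eta=c_0W^{-1}(1+na^2r^2)^{-1/2}$, with $c_0(m,K)$ small. By (10), every iterate of every run satisfies $\mathbb E|w_k|\le m/(24W)$. So the last coordinate $\hat w$ of $\hat\theta$ satisfies $\mathbb E\hat w\ge-m/24$. By (7),
$$\mathbb Ef(\hat\theta)-f(\theta_*)\ge\frac{m^2\epsilon^2}{144}=\frac{\eta^2a^2}{144}.$$
The distribution does not depend on the estimator, so this proves (3). ∎

### A.6 Proof of Corollary 1

**Lower bound.** Let $J\ne0$ be the right derivative minus the left derivative of $\ell'$ at a point $s_0$. Write $D_r\phi(s)=\phi(s+r)-2\phi(s)+\phi(s-r)$. Since $\ell'$ is nondecreasing and 1-Lipschitz, $|D_r\ell'|\le r$.

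The operator $D_r^2=D_{2r}-4D_r$ has coefficients $(1,-4,6,-4,1)$. Therefore $g(s)=\pm\frac18D_r^2\ell'(s_0+s)$ comes from two probability laws supported in $\{-s_0+jr:|j|\le2\}$. We have
$$|g|\le r/2,\qquad D_r^2\ell'(s_0)=-2Jr+o(r)\quad\text{as }r\to0.$$
Moreover $g=G''$ for
$$G(s)=\pm\frac18\int(r-|v|)_+\,D_r\ell'(s_0+s-v)\,dv,\qquad |G|\le r^3/8 .$$
For the appropriate sign and all $r$ below some $r_0\le1$, this is a ripple with $|J|r/8\le a\le r/2$ and $K=\max\{4/|J|,|s_0|+2\}$. Taking $r=r_0n^{-1/4}$ in (3) gives the claim.

**Upper bound.** This is the classical argument. Let $\xi$ and $\xi_*$ be the values of $\ell'$ at the residuals of $\theta_{k-1}$ and $\theta_*$. Then $|\xi_*|\le B+1$ and $\mathbb E_k(\xi-\xi_*)^2\le\langle f'(\theta_{k-1}),\theta_{k-1}-\theta_*\rangle$. For a constant step-size $\gamma\le1/2$, this gives
$$\mathbb E_k\|\theta_k-\theta_*\|^2\le\|\theta_{k-1}-\theta_*\|^2-\gamma\big[f(\theta_{k-1})-f(\theta_*)\big]+2\gamma^2(B+1)^2.$$
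We sum over $k$, use convexity, and take $\gamma=1/(2\sqrt n)$. ∎

## B Proof of Theorem 2

Use the same distribution with
$$\eta=c_0W^{-1}\big(\log^2(3n)+na^2r^2\big)^{-1/2}.$$
Inequalities (11) and (12) remain valid for step-sizes that depend on the past.

Take $\mu=m^2/(12\eta)$. For small $c_0$ we have $1\le\mu\le m/(12\epsilon)$, and $\mu^2\eta^2\le m/12$. If $\mu|w|\ge1$, then $\mu M\ge1$ and $\cosh\mu w\le2\sinh\mu|w|$, so the last term in the braces of (12) is dominated by the restoring term. If $\mu|w|<1$, that last term is at most 1. In both cases,
$$\mathbb E_k\cosh\mu w_k\le\big(1+\mu C_1\epsilon^2\gamma\chi(t)\big)\cosh\mu w+1 .$$

Let $S_k=C_1\epsilon^2\sum_{j\le k}\gamma_j\chi(t_{j-1})$, which is determined by the first $k-1$ observations. Then $e^{-\mu S_k}\cosh\mu w_k+(n-k)$ is a nonnegative supermartingale started at $n+1$. With probability at least $7/8$ it never exceeds $8(n+1)$. By (11) and Markov's inequality, $S_n\le C\eta^2(1+na^2r^2)$ with probability at least $7/8$.

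On the intersection of these two events,
$$\max_{k\le n}|w_k|\le S_n+\mu^{-1}\log\big(16(n+1)\big)\le Cc_0/W.$$
For small $c_0$ this is at most $m/(24W)$, and (7) gives the result. ∎

## C Proof of Theorem 3

### C.1 Ripples from frequency bands

Fix a smooth even function $\varphi$ that is nonincreasing on $\mathbb R_+$, equal to 1 on $[-1,1]$, and zero outside $(-2,2)$. Let $h$ be the real Schwartz function with Fourier transform $\hat h(\omega)=\varphi(\omega)-\varphi(2\omega)$. Then $\hat h$ is nonnegative and supported in $\{1/2\le|\omega|\le2\}$. Set
$$h_r=r^{-1}h(\cdot/r),\qquad \Omega(r)=\|\ell'*h_r\|_\infty .$$
Since $\int h=0$ and $\ell'$ is 1-Lipschitz, $\Omega(r)\le Cr$.

Let $r\le1$ with $\Omega(r)>0$, and choose $s_0$ with $|\ell'*h_r(s_0)|\ge\Omega(r)/2$. For $\varsigma\in[-1,1]$, let $\nu_\pm$ have densities $y\mapsto(|h_r|\pm\varsigma h_r)(y+s_0)/\|h\|_1$. Then
$$g(s)=\frac{2\varsigma}{\|h\|_1}\,(\ell'*h_r)(s_0+s).$$
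Take $|\varsigma|$ to be a small universal constant, with the sign that makes $g(0)$ positive. Then $c\,\Omega(r)\le a\le r$ and $|g|\le2a$.

Let $\tilde h$ be a real Schwartz function whose Fourier transform equals $-1/\omega^2$ on the support of $\hat h$. Then $G=r^2\,g*\tilde h_r$ satisfies $G''=g$ and $|G|\le2\|\tilde h\|_1ar^2$. So we have a ripple with a universal constant $K$, and Theorem 1 gives
$$\mathcal R_n\ge\frac c{W^2}\min\Big\{\Omega(r)^2,\ \frac1{nr^2}\Big\}\qquad\text{for all }r\le1,\ n\ge1. \tag{13}$$

**Proof of (a).** Suppose that $\mathcal R_n\le C'n^{-q/(q+1)}$, and let $r_n=c'n^{-1/(2q+2)}$. If $c'$ is small and $r\le r_n$, then $c/(W^2nr^2)>C'n^{-q/(q+1)}$. So (13) forces
$$\Omega(r)^2=O(n^{-q/(q+1)})=O(r_n^{2q})\qquad\text{uniformly in }r\le r_n.$$
Since $r_{n+1}\ge r_n/2$, we get $\Omega(r)=O(r^q)$ as $r\to0$.

The Littlewood–Paley characterization of Hölder spaces [16] states that, for non-integer $q>0$, a bounded continuous function $\phi$ with $\|\phi*h_{2^{-j}}\|_\infty=O(2^{-jq})$ belongs to $C^q$. Applying it to $\phi=\ell'$ proves (a).

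**Proof of (c).** The Fourier transform of $\ell''=\cosh^{-2}$ is $\pi\omega/\sinh(\pi\omega/2)$. It is at least $(\pi/r)e^{-\pi/r}$ on the support of $\hat h(r\,\cdot)$. By Fourier inversion,
$$(\ell'*h_r)'(0)\ge cr^{-2}e^{-\pi/r}.$$
Bernstein's inequality for band-limited functions bounds the left side by $2\Omega(r)/r$. Hence $\Omega(r)\ge ce^{-\pi/r}$ for $r\le1$. With $r=4\pi/\log n$ we have $\Omega(r)^2\ge cn^{-1/2}$, and (13) proves (c).

### C.2 Upper bound

In this subsection constants may also depend on $\ell$ and $B$, and $\|\cdot\|_{L^2}$ denotes the root mean square. Let $\gamma=n^{-1/(q+1)}$, and set
$$v_k=\theta_k-\theta_*,\qquad \Delta_k=f(\theta_k)-f(\theta_*),\qquad \bar\Delta=\frac1n\sum_{k<n}\Delta_k,\qquad H=f''(\theta_*).$$
By **(A1)** and **(A3-4)**, $(2/B)\Sigma\preccurlyeq H\preccurlyeq\Sigma\preccurlyeq I$.

**Linearization.** Write
$$v_k=(I-\gamma H)v_{k-1}+\gamma\zeta_k-\gamma e_{k-1},\qquad e_k=f'(\theta_k)-Hv_k.$$
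Here $\zeta_k$ is a martingale difference with $\|\zeta_k\|\le2$ and $\mathbb E_k\zeta_k\zeta_k^\top\preccurlyeq\Sigma$. Let $Q_j=I-(I-\gamma H)^j$. Summing the recursion as in [1, Lemma 2] gives
$$H^{1/2}(\bar\theta_{n-1}-\theta_*)=\frac1{n\gamma}Q_nH^{-1/2}v_0+\frac1n\sum_{j=1}^{n-1}Q_{n-j}H^{-1/2}(\zeta_j-e_{j-1}).$$
Since $0\preccurlyeq Q_j\preccurlyeq I$ and $Q_n^2\preccurlyeq n\gamma H$,
$$\big\|H^{1/2}(\bar\theta_{n-1}-\theta_*)\big\|_{L^2}\le\frac1{\sqrt{n\gamma}}+\sqrt{\frac{Bd}n}+\Big\|\frac1n\sum_{k<n}\|H^{-1/2}e_k\|\Big\|_{L^2}. \tag{14}$$

**Remainder.** We have $e_k=\mathbb E[R\,x]$, where the expectation is over a fresh observation and $R$ is the first-order Taylor remainder of $\ell'$. It satisfies $|R|\le C\min\{|\langle v_k,x\rangle|^q,|\langle v_k,x\rangle|\}$. We use the Cauchy–Schwarz inequality, then the fourth-moment bound (as $2q\le4$), then **(A4)**:
$$\|H^{-1/2}e_k\|\le C(\mathbb ER^2)^{1/2}\le C\min\{\|v_k\|_\Sigma^q,\|v_k\|_\Sigma\}\le C(\Delta_k^{q/2}+\Delta_k).$$
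By concavity, the average of these terms is at most $C(\bar\Delta^{q/2}+\bar\Delta)$.

Expanding $\|v_k\|^2$ and using $|\ell'|\le1$ gives $\mathbb E\|v_k\|^2\le1+n\gamma^2$ for $k\le n$, and
$$0\le2\gamma n\bar\Delta\le1+n\gamma^2+2\gamma\sum_{k\le n}\langle v_{k-1},\zeta_k\rangle .$$
The last term has second moment at most $16n\gamma^2(1+n\gamma^2)$. Since $n\gamma^2\ge1$, we get $\|\bar\Delta\|_{L^2}\le5\gamma$.

**Putting things together.** We have $f(\theta)-f(\theta_*)\le\frac12\|\theta-\theta_*\|_\Sigma^2$ for all $\theta$. So (14) gives
$$\mathbb Ef(\bar\theta_{n-1})-f(\theta_*)\le C\Big(\frac1{n\gamma}+\frac dn+\gamma^q\Big)=O(n^{-q/(q+1)}).\qquad∎$$

## D Proof of Theorem 4

For a quadratic loss, the claim is (1) after rescaling $x$ and $y$. Suppose now that $\ell$ is not quadratic. A Lipschitz polynomial is affine, so there is $K\ge1$ such that $\ell'$ is not a polynomial on $(-K,K)$.

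We use the construction of Appendix A.1 with $|y|\le K$. The constants $c$, $C$ and $\delta$ below depend only on $m$ and $K$. In particular they do not depend on $r$.

### D.1 Tails of the iterates

**Lemma 4.** *Suppose that $\eta\epsilon K\sqrt n\le1$. Then $|b|\le K+1$ for all noise and coupling observations up to time $n$. Moreover, there is $\delta>0$ such that $\max_{k\le n}\mathbb E\,e^{\delta\|t_k\|}\le C$ for every deterministic schedule.*

**Proof.** Since $s\ell'(s)\ge\ell'(s)^2$, each step satisfies
$$\|\theta_k\|^2-\|\theta_{k-1}\|^2\le\gamma(-\xi^2+2K|\xi|)\le K^2.$$
So $|w_k|\le K\sqrt n$, which gives the bound on $b$.

We also have $s\ell'(s)\ge m(|s|-1)$. Using both inequalities with $s=A+b$,
$$\|t_k\|^2-\|t\|^2\le\gamma\big[-2\xi(A+b)+2\xi b+\xi^2/4\big]\le\gamma(C-m|A|).$$
The final bound also holds for anchor observations, for which $t_k=t$ and $A=0$.

Let $N_k=(1+\|t_k\|^2)^{1/2}$. By concavity of the square root,
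$$N_k\le N_{k-1}+\gamma X,\qquad X=\frac{C-m|A|}{2N_{k-1}}.$$
Here $|X|\le C$. Since $\mathbb E_k|A|\ge c\|t\|$, we also have $\mathbb E_kX\le C/N_{k-1}-c$. For small $\delta$, therefore,
$$\mathbb E_ke^{\delta N_k}\le e^{\delta N_{k-1}}\big[1+\gamma\delta(C/N_{k-1}-c/2)\big]\le(1-\gamma\delta c/4)\,e^{\delta N_{k-1}}+C\gamma .$$
The last step separates the cases $N_{k-1}\ge4C/c$ and $N_{k-1}<4C/c$. We conclude with (4). ∎

### D.2 Approximate ripples

**Lemma 5.** *For every $r\in(0,1]$ there are finitely supported laws $\nu_\pm$ on $[0,1]\times[-K,K]$ such that $a=g(0)>0$ and*
$$\big|\mathbb E\,g(\langle z,t\rangle/2)\big|\le Ca\big(\chi(t)+r^2e^{\delta\|t\|}\big)\qquad\text{for all }t.$$

**Proof.** Consider the Banach space of continuous functions $\phi$ such that $e^{-\delta|s|}\phi(s)\to0$ at infinity, with norm $\sup_se^{-\delta|s|}|\phi(s)|$. We claim that the functions $s\mapsto\ell'(\lambda s-y)$, for $\lambda\in[0,1]$ and $|y|\le K$, span a dense subspace.

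By the Hahn–Banach and Riesz theorems, it suffices to show that a signed measure $\pi$ that annihilates them and satisfies $\int e^{\delta|s|}d|\pi|<\infty$ is zero. For $\psi\in C_c^\infty(-K,K)$ and $\lambda\in[0,1]$, we have
$$\int(\ell'*\psi)(\lambda s)\,\pi(ds)=0.$$
The derivatives of $\ell'*\psi$ of positive order are bounded. So we may differentiate $j\ge0$ times at $\lambda=0^+$, which gives
$$(\ell'*\psi)^{(j)}(0)\int s^j\,\pi(ds)=0.$$
Since $\ell'$ is not a polynomial on $(-K,K)$, the first factor is nonzero for some $\psi$. Hence all moments of $\pi$ vanish. The Fourier transform of $\pi$ is analytic in a strip, so $\pi=0$, and the claim follows.

There is therefore a finite sum $\tilde g(s)=\sum_ic_i\ell'(\lambda_is-y_i)$ with
$$|\tilde g(s)-\cos(s/r)|\le\tfrac12r^2e^{\delta|s|}\qquad\text{for all }s.$$
Let $Z=\sum_i|c_i|$. Let $\nu_\pm$ put mass $(c_i)_\pm/Z$ on $(\lambda_i,y_i)$, and the remaining mass on $(0,0)$. Since $\ell'(0)=0$, we get $g=\tilde g/Z$ and $a\ge1/(2Z)$. Applying Lemma 2 to $\cos(s/r)$ finishes the proof. ∎

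### D.3 Final bound

Fix $r$, and take the laws of Lemma 5. Set
$$\epsilon^2=\frac{c_0}{Wnr^2},\qquad \eta=\frac{m\epsilon}{a}.$$
Since $a$ and $r$ are fixed, both $\epsilon$ and $\eta$ are $O(n^{-1/2})$. So Lemmas 1, 3 and 4 apply for large $n$. By (6) and Lemmas 3 to 5,
$$\mathbb E\sum_{k\le n}\gamma_k|\beta(t_{k-1},0)|\le C\epsilon^2(1+nr^2).$$

Let $v=m/(72W)$ and $V(w)=\sqrt{v^2+w^2}$, so that $|V'|\le1$ and $V''\le1/v$. Noise observations do not move $w$. Anchor observations move $w$ towards $0$ without crossing it, so they do not increase $V$. For coupling observations, $|\xi|\le\|t\|+K+1$. By (6),
$$\mathbb E_kV(w_k)\le V(w)+\gamma|\beta(t,0)|+\frac{\eta^2\epsilon^2}{2v}\big(\|t\|+K+1\big)^2 .$$
Summing over the steps and using Lemma 4, we get for every schedule and every $k\le n$,
$$\mathbb E|w_k|\le v+C\epsilon^2(1+nr^2)+Cn\eta^2\epsilon^2/v .$$

For $n\ge r^{-2}$, the second term is at most $2Cc_0/W$. This is at most $v$ for a suitable $c_0=c_0(m,K)$. The third term tends to zero as $n\to\infty$. Hence $\mathbb E|w_k|\le m/(24W)$ for all large $n$, uniformly over schedules.

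As in Appendix A.5, it follows that $\mathcal R_n\ge m^2\epsilon^2/144$. Therefore
$$\liminf_{n\to\infty}n\mathcal R_n\ge\frac{m^2c_0}{144\,Wr^2}.$$
The constant $c_0$ does not depend on $r$, so letting $r\to0$ proves the theorem. ∎
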